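# Storage Cliffs in Off-Policy Quantile Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing a bandit log to its weighted CDF indicators makes a tail constraint harder to certify. Bourigault and Bourigault (2026) showed that keeping the action counts undoes the loss. We determine how much of the counts must be kept. A $b$-bit summary is computed from the logged actions, without their outcomes, and given to a certifier that holds the CDF indicators. On the rare-action family with $K$ candidates, overlap $W$, tail mass $u$, margin $\gamma$ and error level $\delta$, the optimal log size has order
$$\frac{W}{\gamma^2}\Big\{u\log\frac K\delta+\log\Big(1+\frac{uK}{b}\Big)\Big\}$$
once $b$ exceeds a constant multiple of $\log(K/\delta)$. We also solve two limits exactly. At a fixed tail level, the necessary storage is $K^{e+o(1)}$ for an explicit exponent $e$. This exponent stays bounded away from zero until the CDF indicators alone suffice, where the storage drops to nothing. For very rare tails and small relative margins, a log $r$ times the full-log threshold needs $(\pi^2+o(1))K/\{(\sqrt r-1)^2\log K\}$ nats.

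## 1 Introduction

An operator who wants to certify that 99% of requests finish within budget may hold the evidence in two places. A dispatcher knows which action each request received. A completion record lists the requests that finished in time and the actions that served them. A request cut off at the budget leaves no such record. If the dispatcher must discard its log before the outcomes arrive, what should it keep?

Bourigault and Bourigault (2026) settle the two extremes. Write $p$ for the quantile level and $u=1-p$. On their rare-action family, the completion records are the joint weighted CDF indicators. Alone, they require order $Wp\log(K/\delta)/\gamma^2$ requests. With all $K$ action counts, order $Wu\log(K/\delta)/\gamma^2$ suffices. The authors note that their repair is not shown to use minimal storage. We find the trade-off between these extremes.

The difficulty is that the dispatcher's data have the same law whichever candidate is safe, so it cannot tell which count will matter. Moreover, the certifier can already predict each count accurately from the number of successes. That prediction presumes the candidate is unsafe, however, and is wrong for precisely the candidate of interest. The summary must confirm $K-1$ predictions cheaply while exposing one wrong prediction at an unknown location.

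Our optimal rules share one principle: **store upper bounds on the counts, at a resolution set by the safety margin.** Subtracting the observed successes from such a bound gives an upper bound on the failures.

**Contributions.**

1. **The trade-off between storage and data.** Theorem 1 gives matching bounds, uniformly in $K,W,u,\gamma,\delta$ and $b\gtrsim\log(K/\delta)$. When $u\log K\le1$, the full-log rate needs $\Theta(K/\log K)$ bits, a vanishing fraction of a bit per candidate.
2. **An exact exponent with a jump.** At fixed $p$, Theorem 2 gives the storage exponent at every log size between the two extremes. Just below the CDF-only threshold, polynomially many bits are necessary. Just above it, none are.
3. **An exact constant for rare tails.** Theorem 3 determines the storage up to a factor $1+o(1)$. Adding sine-squared noise to the counts and hashing the result is optimal among all summaries of the action sequence.
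4. **A simple rule for arbitrary policies.** One threshold bit per block of candidates gives a certificate for any fixed contextual list (Proposition 1). Its worst-case order is optimal when $b\le u^2K$.

## 2 Setting

The log contains $n$ i.i.d. requests with contexts $X_i$, actions $A_i\sim\pi_0(\cdot\mid X_i)$ and failure flags $Z_i=\mathbf 1\{Y_i>\tau\}$. Candidates $\pi_1,\dots,\pi_K$ are fixed in advance and supported within the logger's support. Their weights $w_{ij}=\pi_j(A_i\mid X_i)/\pi_0(A_i\mid X_i)$ lie in $[0,W]$. Candidate $j$ has risk $G_j=\mathbb E[w_{ij}Z_i]$ and is *safe* if $G_j\le u$, that is, if its $p$-quantile is at most $\tau$. Throughout,
$$p\in[1/2,1),\qquad 0<\gamma\le u/2,\qquad g=u+\gamma,\qquad \lambda=n/W .$$

**Rare-action family.** We use the family of Bourigault and Bourigault (2026). It has a single context and $W\ge K\ge2$. Candidate $j$ plays action $j$, which the logger takes with probability $1/W$. Any remaining probability goes to a dummy action with a fixed outcome law. Under $P_0$ every candidate has risk $g$. Under $P_j$ the risk of candidate $j$ is lowered to $u-\gamma$.

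The CDF data are $T=(T_1,\dots,T_n)$, where $T_i=(W\mathbf 1\{A_i=j,Z_i=0\})_{j\le K}$. Thus $T_i$ shows a target action after a success and is zero otherwise. Let $N_j$, $S_j$ and $E_j=N_j-S_j$ count the requests, successes and failures of action $j$.

**Rules with $b$ bits.** A *$b$-bit rule* has an encoder, a certifier and shared randomness $R$ independent of the log.

- The encoder computes $M\in\{0,1\}^b$ from $R$ and all contexts and actions. It sees no outcomes.
- The certifier computes $\Psi\in\{\bot,1,\dots,K\}$ from $(M,T,R)$, where $\bot$ means inconclusive.

The rule is *$\delta$-valid* if it outputs an unsafe candidate with probability at most $\delta$ under each of $P_0,\dots,P_K$. It has *power $1-\beta$* if $P_j(\Psi=j)\ge1-\beta$ for every $j$.

Action counts and weight totals are summaries of this kind. Excluding outcomes is essential to the question, since an encoder with the full log could simply store the final decision.

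## 3 Certification and storage

**Theorem 1 (Certification cost with $b$ bits).** *Let $0<\beta,\delta\le1/4$ and $b\ge1$, and put*
$$\Phi(b)=\frac{W}{\gamma^2}\Big\{u\log\frac K\delta+\log\Big(1+\frac{uK}{b}\Big)\Big\}.$$
*There are an absolute constant $c>0$ and a constant $C$ depending only on $\beta$ such that the following hold.*

*(a) Necessity. Every $\delta$-valid $b$-bit rule with power $1-\beta$ has $n\ge c\,\Phi(b)$.*

*(b) Sufficiency. If $b\ge C\log(K/\delta)$ and $n\ge C\,\Phi(b)$, some $b$-bit rule has power $1-\beta$ and is $\delta$-valid. It remains $\delta$-valid for arbitrary risks $G_1,\dots,G_K$.*

The first term of $\Phi$ is the full-log cost, and the second is the price of limited storage. For $b\ge uK$ that price has order $WuK/(b\gamma^2)$, so bits and requests trade inversely. For $b<uK$, each halving of the storage adds order $W/\gamma^2$ requests. In particular, at fixed error levels and with $u\log K\le1$, order $K/\log K$ bits are necessary and sufficient for the full-log rate.

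Part (b) needs some lower limit on $b$. If the safe index is uniform, its mutual information with $T$ is at most $8n\gamma^2/(Wp)$ (Bourigault and Bourigault, 2026, Appendix A.3). The message adds at most $b\log2$. By Fano's inequality, $o(\log K)$ bits therefore leave the search cost at order $W\log K/\gamma^2$, however small $u$ is.

**A fixed tail level.** At fixed $p$ the two extremes differ by a constant factor, so a finer statement is needed. Put $d(x\|y)=x\log(x/y)-x+y$. For $x\in[0,2\gamma]$ define
$$D(x)=d(p+\gamma\,\|\,p-\gamma)+d(u-\gamma+x\,\|\,u+\gamma),\qquad e(x)=1-\frac{d(1+x\,\|\,1)}{D(x)} .$$
Both functions are strictly decreasing. Set $s_{\rm full}=1/D(0)$ and $s_{\rm CDF}=1/D(2\gamma)$.

**Theorem 2 (The storage cliff).** *Fix $p$, $\gamma$ and $\beta,\delta\in(0,1)$. Let $K\to\infty$ with $W\ge K$ and $n/(W\log K)\to s\in(0,\infty)$. Let $b_*$ be the least number of bits of a $\delta$-valid rule with power $1-\beta$.*

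*(a) If $s<s_{\rm full}$, no such rule exists for large $K$.*

*(b) If $s=1/D(x)$ with $0<x<2\gamma$, then $b_*=K^{e(x)+o(1)}$.*

*(c) If $s>s_{\rm CDF}$, then $b_*=0$ for large $K$.*

The function $d(y+2\gamma\|y)=\int_0^{2\gamma}\log(1+v/y)\,dv$ is strictly decreasing in $y$, so $e(2\gamma)>0$. Consequently, any fixed percentage saving in log size over the best CDF-only rule costs at least $K^{e(2\gamma)}$ bits for large $K$.

The exponent has a simple limit as $\gamma\to0$. Write $s/s_{\rm CDF}=\sin^2\phi$ and $u=\sin^2\phi_0$, with $0<\phi_0<\phi<\pi/2$. Expanding $d$ to second order gives $e\to\cos^2(\phi-\phi_0)$. In this limit the storage falls from $K^{1-p}$ bits to zero at $s_{\rm CDF}$.

**Very rare tails.** When $u\log K\to0$ and $\gamma/u\to0$, the full-log threshold is $n_0=Wu\log K/(2\gamma^2)$.

**Theorem 3 (The sharp constant).** *Let $K\to\infty$ with $W\ge K$, $u\log K\to0$, $\gamma/u\to0$ and $n/n_0\to r\in(1,\infty)$. Put*
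$$b_r=\frac{\pi^2}{(\sqrt r-1)^2\log2}\cdot\frac{K}{\log K}.$$

*(a) Every sequence of $b$-bit rules with power tending to one has $b\ge(1-o(1))b_r$.*

*(b) There are rules with $b=(1+o(1))b_r$, power tending to one and false-certification probability tending to zero.*

The constant has the following origin. In units of the standard deviation of a failure count, the safe count is lower by $\sqrt{2r\log K}$. Searching $K$ candidates uses $\sqrt{2\log K}$ of this gap. The remainder is the precision required of the summary. The factor $\pi^2$ is the first Dirichlet eigenvalue of the unit interval, which determines the least Fisher information of noise confined to that precision.

All three converses allow arbitrary processing of the action and CDF *sequences*. The matching rules use only the count vectors $N$ and $S$.

## 4 Recovering a certificate from few bits

**Threshold bits.** The first construction applies to any candidate list. Split the candidates into $b\le K$ blocks of size at most $\lceil K/b\rceil$. For each block, store whether all its members satisfy $\sum_iw_{ij}\le n(1+\gamma/4)$. Certify $j$ if its block passes this check and $\sum_iw_{ij}(1-Z_i)\ge n(p+\gamma/2)$.

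**Proposition 1 (One bit per block).** *Suppose*
$$n\ge\frac{33W}{\gamma^2}\max\Big\{u\log\frac K\delta,\ \log\frac{2\lceil K/b\rceil}{\beta}\Big\}.$$
*Under any context and outcome law, the probability of certifying some unsafe candidate is at most $\delta$. Each candidate with risk at most $u-\gamma$ is certified with probability at least $1-\beta$.*

*Proof.* For i.i.d. nonnegative $U_i$ and $t>0$, Maurer (2003) gives
$$\mathbb P\Big\{\sum_iU_i\le n(\mathbb EU_1-t)\Big\}\le\exp\{-nt^2/(2\mathbb EU_1^2)\}.\tag{1}$$
A certified candidate has $\sum_iw_{ij}Z_i\le n(u-\gamma/4)$. If $G_j>u$, this event has probability at most
$$\exp\Big\{-\frac{n(G_j-u+\gamma/4)^2}{2WG_j}\Big\}\le\exp\Big\{-\frac{n\gamma^2}{32Wu}\Big\},\tag{2}$$
which is at most $\delta/K$.

If $G_j\le u-\gamma$, then by (1) the success condition fails with probability at most $e^{-n\gamma^2/(8W)}\le\beta/2$. Each weight has mean one and variance at most $W$. By Bernstein's inequality, each weight total exceeds its limit with probability at most $e^{-n\gamma^2/(33W)}$. A union bound over the block of $j$ completes the proof. ∎

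If $b\le u^2K$, then $\log(1+uK/b)\ge\frac12\log(K/b)$, so Proposition 1 matches Theorem 1(a) at fixed power. With tuned thresholds, the same construction attains the exponent in Theorem 2.

**Hashed upper envelopes.** For rare tails, one should also exploit the certifier's ability to predict the counts. For an integer $h\ge2$, define the probability mass function
$$f(x)=\frac2h\sin^2\frac{\pi x}{h},\qquad x\in\{0,\dots,h\},$$
with $f=0$ elsewhere. For a block $B$ of actions, let $\bar N_B=\max_{j\in B}N_j$ and $\bar S_B=\max_{j\in B}S_j$. Write $B(j)$ for the block containing $j$.

> **Algorithm 1. Store an envelope and certify**
>
> **Setup.** Fix a partition into blocks, $h$, a probability mass function $q$ on $\mathbb Z$, a level $\Lambda$ and a failure threshold $E_*$. Put $\alpha=(e^\Lambda2^{-b})^{1/2}$. For each vector $v=(v_B)_B$ with entries in $\{0,\dots,n+h\}$, the shared randomness supplies $\xi_v\sim\mathrm{Exp}(1)$ and a uniform label $H(v)\in\{0,1\}^b$, all independent.
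>
> 1. The encoder finds $V=\arg\min_v\xi_v/\prod_Bf(v_B-\bar N_B)$ and stores $M=H(V)$.
> 2. The certifier forms $\mathcal L=\{v:\xi_v\le\alpha^{-1}e^\Lambda\prod_Bq(v_B-\bar S_B)\}$.
> 3. Unless exactly one $\widehat V\in\mathcal L$ has label $M$, it returns inconclusive.
> 4. It returns the first $j$ with $\widehat V_{B(j)}-S_j\le E_*$, or inconclusive if there is none.

Steps 1–3 are a list-decoding form of the Poisson construction of Li and El Gamal (2018) and Li and Anantharam (2021).

**Lemma 1 (Envelope recovery).** *Under any outcome law, $V_B=\bar N_B+\Xi_B$, where the $\Xi_B$ are i.i.d. with law $f$ and independent of the log. Step 3 produces a vector other than $V$ with probability at most $\alpha$. It fails to produce $V$ with probability at most $2\alpha+\mathbb P(\iota>\Lambda)$, where*
$$\iota=\sum_B\log\frac{f(\Xi_B)}{q(\Xi_B+\bar N_B-\bar S_B)} .$$

*Proof.* Condition on the log. Step 1 is a race of exponential variables whose rates sum to one. Its winner has the stated law, and the winning value is $\mathrm{Exp}(1)$.

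We have $\mathbb E|\mathcal L|\le\alpha^{-1}e^\Lambda$, and $(V,\mathcal L)$ is independent of the labels. Hence some member of $\mathcal L\setminus\{V\}$ has label $M$ with probability at most $\alpha^{-1}e^\Lambda2^{-b}=\alpha$. Finally, $V\in\mathcal L$ whenever $\iota\le\Lambda$ and the winning value is at most $1/\alpha$. The latter condition fails with probability $e^{-1/\alpha}\le\alpha$. ∎

**Why the envelope is valid.** The noise is nonnegative, so $E_j\le V_{B(j)}-S_j$ always. A poor prediction $q$ can make the rule abstain, but the bound $\alpha$ on wrong decoding holds regardless.

## 5 Numerical illustration

Table 1 evaluates Theorem 2 at $p=0.9$ and $\gamma=0.05$, where $s_{\rm full}\approx19.7$ and $s_{\rm CDF}\approx176.5$. The numbers in this section come from the limiting formulas; no simulations are reported.

**Table 1. The exponent stays positive up to the CDF-only threshold.**

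| $s/s_{\rm full}$ | just above 1 | 1.77 | 3.36 | 6.44 | 8.45 | just below 8.96 | above 8.96 |
|---|---|---|---|---|---|---|---|
| Storage exponent | 1 | 0.989 | 0.919 | 0.651 | 0.345 | 0.145 | no bits needed |

In Theorem 3, logs of $2$, $4$ and $16$ times the full-log threshold need about $83.0$, $14.2$ and $1.58$ times $K/\log K$ bits.

## 6 Related work

**Reduced off-policy logs.** The family, the CDF reduction and the two extreme rates are due to Bourigault and Bourigault (2026), who build on the exceedance estimator of Huang et al. (2022). Lee et al. (2026) characterize the coarsenings of a history that preserve identification. Shahnazari (2026) bounds the alphabet of a label that is attached to each record before its outcome arrives and later joined to that outcome. Our budget covers a single summary of the whole log.

**Inference with a helper.** Compression with decoder side information goes back to Wyner and Ziv (1976), and its testing counterpart to Ahlswede and Csiszár (1986). Bross et al. (2020) and Khina and Merhav (2023) study helpers that see only the channel noise, in settings where the transmitted signal can be designed. Hadar et al. (2019) determine the communication cost of estimating a correlation. Our threshold bits, and the comparison of laws with equal marginals in Theorem 2, adapt ideas from zero-rate testing (Han, 1987; Shalaby and Papamarcou, 1992).

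**Converse and coding tools.** Dividing a message's information among coordinates is the direct-sum method (Bar-Yossef et al., 2004; Braverman et al., 2016). For the gap-$\ell_\infty$ problem it gives a lower bound of order dimension over squared gap (Bar-Yossef et al., 2004; Price and Woodruff, 2011). This is the closest precedent for the range $b\ge uK$ in Theorem 1. Those bounds use different input laws and have no counterpart of the logarithmic range, the jump or the exact constant.

Barnes and Özgür (2021) bound Fisher information by mutual information. Smooth compactly supported noise for correlated rounding, including the sine-squared density, appears in the line of work of Raz (2011), Kindler et al. (2008) and Alon and Klartag (2009). What we add in Theorem 3 is a converse showing that no other summary improves on this density.

## 7 Discussion and limitations

**What the bits measure.** The budget $b$ counts the summary that survives the log. It excludes shared randomness and the working memory used to accumulate counts. The threshold rule is deterministic and computationally trivial. Algorithm 1 takes exponential time, and we do not know an efficient rule attaining Theorem 3.

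**Scope of the guarantees.** Proposition 1 holds for arbitrary outcome laws, as does the validity claim in Theorem 1(b). The power of Algorithm 1 uses the known risk of the unsafe candidates. The exact constants in Theorems 2 and 3 concern validity on the rare-action family. For arbitrary contextual lists with small $u$ and $b>u^2K$, the optimal trade-off remains open.

## 8 Conclusion

On the rare-action family, $b$ bits about the actions reduce the cost of CDF reduction to an additive term of order $(W/\gamma^2)\log(1+uK/b)$, once $b\gtrsim\log(K/\delta)$. Far less than one bit per candidate restores the full-log rate. At a fixed tail level, however, any constant-factor gain over the CDF indicators alone needs storage polynomial in the number of candidates.

---

# Supplement

- **Appendix A: the trade-off.** Proves Theorem 1 and the three lemmas reused later.
- **Appendix B: the storage exponent.** Proves Theorem 2.
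- **Appendix C: the sharp constant.** Proves Theorem 3.

**Notation conventions.** Logarithms are natural, $A=(A_1,\dots,A_n)$, and $\mathrm{kl}$ is Bernoulli relative entropy. The symbol $\lesssim$ hides an absolute constant. One symbol denotes both a one-request law and the resulting law of the log and $R$. We use two elementary facts.

**(F1)** The joint moment generating function of multinomial counts is at most that of independent Poisson variables with the same means. This follows from $(1+x)^n\le e^{nx}$.

**(F2)** Suppose that under $Q$, the variable $\log(dQ/dP)$ has mean at most $(a+o(1))\log K$, with $a<1$, and variance $O(\log K)$. Then events of $P$-probability at most $K^{-1+o(1)}$ have $Q$-probability $o(1)$. Indeed, for $a<a'<1$ we have $Q(\mathcal A)\le Q(dQ/dP>K^{a'})+K^{a'}P(\mathcal A)$, and Chebyshev's inequality handles the first term.

## A Proof of the trade-off

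Write $\theta=\lambda\gamma^2$ and $y=uK/b$.

### A.1 The coding tool

Let $\mu=\lfloor\lambda g\rfloor$. Given an integer $a\ge1$ and $\varepsilon\in(0,1]$, use the prediction
$$q(\mu+x)=\frac{f(x)+\varepsilon/h}{c_q}\,\mathbf 1\{|x|\le(a+1)h\}.\tag{3}$$
The normalizer satisfies $1\le c_q\le1+(2a+3)\varepsilon$.

**Lemma 2 (Cost of a prediction error).** *Let $\Delta$ be an integer with $z=|\Delta|/h\le a$. Then*
$$\kappa(\Delta):=\sum_xf(x)\log\frac{f(x)}{q(\mu+x+\Delta)}\le2\pi^2z^2\{1+z\log(1+2/\varepsilon)\}+(2a+3)\varepsilon .$$
*Also $\kappa(\Delta)\le\log(2c_q/\varepsilon)$.*

*Proof.* If $f(x)>0$, then $x+\Delta$ lies in the window of (3). The second bound follows from $f\le2/h$.

For the first, put $f_\varepsilon=f+\varepsilon/h$. Then
$$\kappa(\Delta)-\log c_q\le\sum_xf(x)\log\frac{f_\varepsilon(x)}{f_\varepsilon(x+\Delta)}=\sum_{x\in\mathbb Z}d\big(f_\varepsilon(x)\,\|\,f_\varepsilon(x+\Delta)\big).$$
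The equality holds because the shifted differences of $f_\varepsilon$ and of $\log f_\varepsilon$ each sum to zero. We now use
$$d(v\|v')\le\{2+\log^+(v/v')\}(\sqrt v-\sqrt{v'})^2.\tag{4}$$
To check (4), set $v'=1$ and $v=t^2$. For $t\le1$, the right side minus the left is $3t^2-4t+1-2t^2\log t$, which decreases to zero at $t=1$. For $t\ge1$ it is $(t-1)(3t-1)-2(2t-1)\log t$, which is convex there and vanishes with its derivative at $t=1$.

Let $\psi=\sqrt f$. Increments of $\sqrt{f_\varepsilon}$ are at most those of $\psi$ in absolute value. Since $\sum_x(\psi(x+1)-\psi(x))^2=4\sin^2(\pi/2h)$ and $\psi$ is $\sqrt{2/h}\,\pi/h$-Lipschitz,
$$\sum_x(\psi(x+\Delta)-\psi(x))^2\le\pi^2z^2,\qquad\max_x(\psi(x+\Delta)-\psi(x))^2\le2\pi^2z^2/h .$$
The function $\log f_\varepsilon$ is unimodal with range at most $\log(1+2/\varepsilon)$, so
$$\sum_x\log^+\frac{f_\varepsilon(x)}{f_\varepsilon(x+\Delta)}\le|\Delta|\log(1+2/\varepsilon).$$
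Summing (4) with these three estimates proves the claim. ∎

### A.2 Sufficiency: proof of Theorem 1(b)

Assume $\theta\ge C\{u\log(K/\delta)+\log(1+y)\}$ and $b\ge C\log(K/\delta)$, with $C$ large in terms of $\beta$. Put
$$m=\min\big\{K,\max\{1,\lfloor\beta e^{\theta/130}/8\rfloor\}\big\},\qquad z_0^2=\frac{u\log(2m)}{\theta}\le1 .$$
Run Algorithm 1 with $\lceil K/m\rceil$ blocks of size at most $m$, the prediction (3), and
$$h=\lfloor\lambda\gamma/4\rfloor,\quad a=20,\quad\varepsilon=\max\{z_0^3,1/K\},\quad\Lambda=b/2,\quad E_*=\lambda(u-\gamma/4).$$
Since $\lambda\gamma\ge2\theta/u\ge2C$, we have $h\ge\max\{2,\lambda\gamma/8\}$. Also $\alpha\le e^{-b/11}$.

**Validity.** If $\widehat V=V$, every candidate $k$ passing step 4 has $E_k\le E_*$. By Lemma 1 and (2), for arbitrary risks, some unsafe candidate passes with probability at most
$$\alpha+Ke^{-\theta/(32u)}\le\min\{\delta,\beta/8\}.$$

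**Decoding.** Work under $P_j$. For $0\le t\le\lambda\gamma/4$, Bernstein's inequality gives
$$\mathbb P(|E_k-\mathbb EE_k|>t)\le2e^{-t^2/(4\lambda u)}.\tag{5}$$
Let $\mathcal G$ be the event that all $K$ deviations are at most $\lambda\gamma/4$. It fails with probability at most $2Ke^{-\theta/(64u)}\le\beta/8$.

Put $\Delta_B=\bar N_B-\bar S_B-\mu$. The difference $\bar N_B-\bar S_B$ lies between the smallest and largest $E_k$ in the block. Hence on $\mathcal G$ we have $|\Delta_B|\le9\lambda\gamma/4+1\le20h$.

For a block not containing $j$, a union bound in (5) and integration give $\mathbb E[(|\Delta_B|/h)^l;\mathcal G]\lesssim z_0^l$ for $l=2,3$. By Lemma 2,
$$\mathbb E[\kappa(\Delta_B);\mathcal G]\lesssim z_0^2+z_0^3\log(1+2z_0^{-3})+\varepsilon\lesssim z_0^2+1/K .$$
The block containing $j$ contributes at most $\log(88K)$.

Given a log in $\mathcal G$, the variable $\iota$ has mean $\sum_B\kappa(\Delta_B)$. It is a log-likelihood ratio evaluated under its numerator, so $\mathbb P(\iota<-t)\le e^{-t}$ and its negative part has mean at most one. Therefore
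$$\mathbb E[\iota^+;\mathcal G]\lesssim(K/m)z_0^2+\log K .$$
If $m=K$, the first term is at most one. Otherwise $m\ge\beta e^{\theta/130}/16$, and $\log(2m)\le2\sqrt m$ gives
$$\frac Kmz_0^2\le\frac{8uK}{\sqrt\beta\,\theta e^{\theta/260}}\le\frac{8b}{\sqrt\beta\,C}.$$
Here we used $\theta e^{\theta/260}\ge C(1+y)\log(1+y)\ge Cy$, valid for $C\ge260$. Since also $\log K\le b/C$, Markov's inequality gives $\mathbb P(\iota>\Lambda,\mathcal G)\le\beta/8$.

**Power.** If $m>1$, Bernstein's inequality for each count in the block gives
$$\mathbb P(\bar N_{B(j)}-N_j>\lambda\gamma/4)\le me^{-\theta/130}\le\beta/8 .$$
If $m=1$, this event is empty. Outside it, and on $\mathcal G$,
$$V_{B(j)}-S_j=E_j+(\bar N_{B(j)}-N_j)+\Xi_{B(j)}\le\lambda(u-\gamma)+3\lambda\gamma/4=E_* .$$
The exceptional events have total probability at most $4\beta/8+2\alpha<\beta$. Outside them, $j$ is the only candidate passing step 4. ∎

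### A.3 Two information lemmas

Partition the actions into groups, and let $L$ record the group of each $A_i$. For a group $\Gamma$ of target actions, let $A^\Gamma$ and $T^\Gamma$ be the subsequences at positions with $A_i\in\Gamma$. Under $P_0$ define
$$J_\Gamma=I(M;A^\Gamma\mid T,L,R).$$
The sequences $A^\Gamma$ are independent given $(T,L,R)$, so
$$\sum_\Gamma J_\Gamma\le I(M;A\mid T,L,R)\le b\log2.\tag{6}$$

**Lemma 3 (Lowering risks).** *Let $U$ be a function of $A$ such that $(U,L)$ determines the positions of each action in some set. Lowering the risks of these actions does not increase $I(M;U\mid T,L,R)$. The partition may be trivial.*

*Proof.* Couple the two logs using the same actions and common uniform variables for the failure flags. Let $T'$ be the CDF data at the lower risks. Then $T$ arises from $T'$ by independent erasures. Conversely, $T'$ arises from $(T,U,L)$ by independently turning some failures of the given actions into successes. These two facts give, respectively, the first and last equalities in
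$$I(M;U\mid T',L,R)=I(M;U\mid T',T,L,R)\le I(M;U,T'\mid T,L,R)=I(M;U\mid T,L,R).\qquad∎$$

Call a one-request law $Q$ *local to $\Gamma$* if it agrees with $P_0$ on every outcome whose action lies outside $\Gamma$. It may change the logging probabilities inside $\Gamma$. Let $\ell_Q$ be the likelihood ratio of the action sequence under $Q$ to that under $P_0$. Put
$$\mathrm{err}(Q)=\inf_{t>0}\Big\{Q(\ell_Q>t)+\sqrt{tJ_\Gamma/(2g)}\Big\}.$$

**Lemma 4 (Relabelling failures).** *If $Q$ and $Q'$ are local to $\Gamma$ and give $T$ the same law, then $|Q(\Psi=j)-Q'(\Psi=j)|\le\mathrm{err}(Q)+\mathrm{err}(Q')$ for every $j$.*

*Proof.* Let $O$ consist of $R$, $L$ and the entries of $T$ outside $\Gamma$. Under $P_0$ and given $O$, the entries of $A^\Gamma$ are independent. For a fixed set $\mathcal I$ of their positions, independence and the chain rule give
$$I(M;A^\Gamma_{\mathcal I}\mid O=o)\le\sum_{i\in\mathcal I}I(M;A_i^\Gamma\mid A^\Gamma_{<i},O=o).$$
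The sequence $T^\Gamma$ reveals each entry independently with probability $1-g$. Averaging over $\mathcal I$ and $o$ yields $I(M;T^\Gamma\mid O)\le(1-g)I(M;A^\Gamma\mid O)$. Since $J_\Gamma=I(M;A^\Gamma\mid O)-I(M;T^\Gamma\mid O)$,
$$I(M;A^\Gamma\mid O)\le J_\Gamma/g .$$

Under every local law, $M$ has the same conditional distribution $\rho(\cdot\mid O,A^\Gamma)$ given $(O,A^\Gamma,T^\Gamma)$. Let $\bar\rho(\cdot\mid O)$ be its distribution given $O$ under $P_0$. Let $\mathsf d=\mathsf d(O,A^\Gamma)$ be the total variation distance between $\rho$ and $\bar\rho$. Pinsker's inequality gives $\mathbb E_{P_0}\mathsf d^2\le J_\Gamma/(2g)$. The likelihood ratio of $(O,A^\Gamma)$ is $\ell_Q$, so for every $t>0$,
$$\mathbb E_Q\mathsf d\le Q(\ell_Q>t)+\sqrt{t\,\mathbb E_{P_0}\mathsf d^2}.$$
Thus drawing $M$ from $\bar\rho$ changes the $Q$-law of $(M,O,T^\Gamma)$ by at most $\mathrm{err}(Q)$ in total variation, and likewise for $Q'$. The two modified laws coincide, because $(O,T^\Gamma)$ has the same law under $Q$ and $Q'$. ∎

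### A.4 Necessity: proof of Theorem 1(a)

Theorem 1(a) of Bourigault and Bourigault (2026) states that every $\delta$-valid full-log rule with power $1-\beta$ needs
$$n\ge\frac{Wu}{16\gamma^2}\max\{\mathrm{kl}(1-\beta\|\delta),\ (1-\beta)\log K-\log2\}.$$
For $\beta,\delta\le1/4$, the maximum is at least an absolute multiple of $\log(K/\delta)$. It remains to prove $\theta\gtrsim\log(1+y)$.

**Choosing a pair.** The average of $P_k(\Psi=j)$ over ordered pairs $j\ne k$ is at most $1/(K-1)$. By averaging over random pairings, some collection of $\lfloor K/2\rfloor$ disjoint ordered pairs has the same property. Use these pairs as groups, and put the remaining actions in one further group. By (6) and Markov's inequality, some pair $\Gamma=\{j,k\}$ satisfies
$$J_\Gamma\le\frac{3b\log2}{\lfloor K/2\rfloor}\le\frac{7u}{y},\qquad P_k(\Psi=j)\le\frac3{K-1}\le\frac3y .$$

**Small $y$.** For $|x|\le\gamma$, give actions $j$ and $k$ risks $u+x$ and $u-x$. This path joins $P_j$ to $P_k$. With $F=E_j+E_k$, its full-log score is
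$$\frac{2u}{u^2-x^2}\Big(E_j-F\frac{u+x}{2u}\Big)+\Big(\frac{S_k}{p+x}-\frac{S_j}{p-x}\Big).$$
The second bracket has mean zero and variance at most $16\lambda/3$.

Given $(T,L,R)$, the number $F$ is known and $E_j\sim\mathrm{Bin}(F,(u+x)/(2u))$. Let $\mathcal K$ be the relative entropy of the law of $A^\Gamma$ given $(M,T,L,R)$ with respect to its law given $(T,L,R)$. Lemma 3 gives $\mathbb E\mathcal K\le J_\Gamma$. By Hoeffding's lemma and the Donsker–Varadhan inequality, conditioning on $M$ moves the mean of $E_j$ by at most $\sqrt{F\mathcal K/2}$. As $\mathbb EF=2\lambda u$, this quantity has expectation at most $\sqrt{\lambda uJ_\Gamma}$.

The derivative of $\mathbb P(\Psi=j)$ along the path is bounded in absolute value by half the mean absolute conditional score given $(M,T,L,R)$. Also $2u/(u^2-x^2)\le8/(3u)$. Integrating over $x$ gives
$$\frac12\le P_j(\Psi=j)-P_k(\Psi=j)\le\frac83\sqrt{\frac{7\theta}{y}}+\sqrt{\frac{16\theta}{3}} .$$
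Hence $\theta\gtrsim\min\{1,y\}$.

**Large $y$.** Let $Q$ have the success masses of $P_j$ and the failure masses of $P_k$. It is local to $\Gamma$ and gives $T$ the same law as $P_j$. It logs $j$ and $k$ with probabilities $(1\pm2\gamma)/W$, so $\mathbb E_Q\ell_Q=(1+8\gamma^2/W)^n\le e^{8\theta}$. Taking $t=16e^{8\theta}$ for $Q$ and $t=1$ for $P_j$ gives
$$\mathrm{err}(Q)+\mathrm{err}(P_j)\le\frac1{16}+5e^{4\theta}\sqrt{\frac{7}{2y}} .$$
The one-request $\chi^2$ divergence of $Q$ from $P_k$ is
$$\frac{4\gamma^2}{W}\Big(\frac1{p-\gamma}+\frac1{p+\gamma}\Big)\le\frac{22\gamma^2}{W}.$$
By Cauchy–Schwarz, $Q(\Psi=j)\le e^{11\theta}\sqrt{3/y}$. Lemma 4 now gives $3/4\le1/16+12e^{11\theta}/\sqrt y$, so $y\le305e^{22\theta}$.

For $y\ge305^2$ this yields $\theta\ge(\log y)/44$. For smaller $y$, the previous bound gives $\theta\gtrsim\log(1+y)$. ∎

## B Proof of the storage exponent

Here $\lambda=(s+o(1))\log K$, and implied constants may depend on $p$, $\gamma$ and $s$.

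**Theorem 2(a).** Some $j$ has $P_0(\Psi=j)\le1/K$. Under $P_j$, the variable $\log(dP_j/dP_0)$ has mean $\lambda D(0)$ and variance $O(\lambda)$. Since $sD(0)<1$, (F2) gives $P_j(\Psi=j)\to0$.

**Sufficiency in Theorem 2(b).** Fix $x'\in(0,x)$, so that $sD(x')>1$. Choose $\eta\in(0,2\gamma-x')$ small enough that $sD_\eta>1$, where
$$D_\eta=d(p+\gamma-\eta\,\|\,p-\gamma)+d(u-\gamma+x'+\eta\,\|\,g).$$
Split the actions into at most $b$ blocks of size at most $\lceil K/b\rceil$. For each block, store whether $\bar N_B\le\lambda(1+x')$. Certify $k$ if its block passes and $S_k\ge\lambda(p+\gamma-\eta)$, and output any certified candidate.

A certified $k$ also has $E_k\le\lambda(u-\gamma+x'+\eta)$. If its risk is $g$, then (F1) and a joint Chernoff bound for $(S_k,E_k)$ bound its certification probability by $e^{-\lambda D_\eta}=o(1/K)$.

Under $P_j$, the condition on $S_j$ holds with probability tending to one. The block of $j$ fails with probability at most $\lceil K/b\rceil e^{-\lambda d(1+x'\|1)}$. This tends to zero for $b=\lceil K^{1-sd(1+x'\|1)+\eta}\rceil$. Letting $\eta\downarrow0$ and then $x'\uparrow x$ gives $b_*\le K^{e(x)+o(1)}$.

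**Necessity in Theorem 2(b).** Fix $x''\in(x,2\gamma)$, so that $sD(x'')<1$, and fix a large integer $m$. Form $\lfloor K/m\rfloor$ groups of $m$ target actions, and distinguish one action in each. By (6) and Markov's inequality, some group $\Gamma$ with distinguished action $j$ has
$$J_\Gamma=O(mb/K),\qquad P_0(\Psi=j)=O(m/K).$$

Obtain $Q$ from $P_j$ by moving failure mass $x''/W$ to action $j$, taking it equally from the other members of $\Gamma$. Then $Q$ is local to $\Gamma$ and gives $T$ the same law as $P_j$. Summing $d$ over the changed cells gives
$$\mathbb E_Q\log\frac{dQ}{dP_0}=\lambda\{D(x'')+O(1/m)\},\qquad\mathbb E_Q\log\ell_Q=\lambda\{d(1+x''\|1)+O(1/m)\}.$$
For fixed $m$, both logarithms have variance $O(\lambda)$.

For large $m$, the first identity and (F2) give $Q(\Psi=j)\to0$. The second identity, Chebyshev's inequality and Lemma 4 then give
$$1-\beta\le o(1)+\big(b\,K^{sd(1+x''\|1)-1+O(1/m)+o(1)}\big)^{1/2}.$$
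Let $K\to\infty$, then $m\to\infty$, then $x''\downarrow x$. This proves $b_*\ge K^{e(x)-o(1)}$.

**Theorem 2(c).** Choose $\eta\in(0,2\gamma)$ with $s\,d(p+\gamma-\eta\|p-\gamma)>1$. Certify $k$ when $S_k\ge\lambda(p+\gamma-\eta)$. Each unsafe candidate passes with probability $o(1/K)$, and the safe candidate passes with probability tending to one. ∎

## C Proof of the sharp constant

Put $\sigma^2=\lambda g$ and $w=\sigma\sqrt{2\log K}$. The assumptions of Theorem 3 give
$$\frac{\lambda\gamma^2}{u}\sim\frac r2\log K,\qquad\lambda\gamma^2\to0,\qquad2\gamma\lambda\sim\sqrt r\,w,\qquad w=o(\sigma^2).\tag{7}$$
The log-likelihood ratio of $P_j$ to $P_0$ has mean $(r+o(1))\log K$ and variance $O(\log K)$ under $P_j$. Thus (F2) rules out $r<1$ even with full logs, which explains the definition of $n_0$.

### C.1 Sufficiency: proof of Theorem 3(b)

Fix $\eta>0$ with $\varrho=\sqrt r-1-3\eta>0$. Run Algorithm 1 with singleton blocks and
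$$h=\lfloor\varrho w\rfloor,\qquad E_*=\lambda g-(1+\eta)w,\qquad\Lambda=\frac{(1+\eta)\pi^2K}{\varrho^2\log K},\qquad b=\Big\lceil\frac{(1+\eta)\Lambda}{\log2}\Big\rceil .$$
Use (3) with $\varepsilon=(\log K)^{-2}$ and a fixed integer $a>(\sqrt r+3)/\varrho$. Then $\alpha\to0$.

By (1), an unsafe candidate has $E_k\le E_*$ with probability at most $K^{-(1+\eta)^2}$. Together with Lemma 1, this shows that the false-certification probability tends to zero. Under $P_j$, Chebyshev's inequality and (7) give $E_j+h\le E_*$ with probability tending to one. It remains to show $P_j(\iota>\Lambda)\to0$.

By Bernstein's inequality, $\max_k|E_k-\mathbb EE_k|\le2w$ with probability tending to one. On this event $|E_k-\mu|\le ah$ for all $k$, once $K$ is large. We may therefore replace $\iota$ by $\sum_k\iota_k$, where
$$\iota_k=\log\frac{f(\Xi_k)}{q(\Xi_k+E_k)}\quad\text{if }|E_k-\mu|\le ah,\qquad\iota_k=0\quad\text{otherwise}.$$

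We may also replace the $E_k$ by independent Poisson variables with the same means. Indeed, let $\bar g\le3/4$ be the probability that a request is a failure of a target action. The ratio of the true mass function of $(E_k)_k$ to the Poisson one is
$$\frac{\mathbb P\{\mathrm{Poi}(n(1-\bar g))=n-\sum_kE_k\}}{\mathbb P\{\mathrm{Poi}(n)=n\}},$$
which Stirling's formula bounds by an absolute constant.

After this replacement the $\iota_k$ are independent. For $k\ne j$, the variable $z=|E_k-\mu|/h$ has $\mathbb Ez^2\le(\sigma^2+1)/h^2$ and $\mathbb Ez^3=O((\log K)^{-3/2})$. By Lemma 2,
$$\mathbb E\iota_k\le(1+o(1))\frac{2\pi^2\sigma^2}{h^2}=(1+o(1))\frac{\pi^2}{\varrho^2\log K}.$$
On its support, $hq$ lies in $[\varepsilon/c_q,3]$. Also $\mathbb E\log^2(hf(\Xi_k))=O(1)$. Hence $\mathbb E\iota_k^2=O((\log\log K)^2)$ for every $k$, including $j$. The sum has standard deviation $o(K/\log K)$, so it exceeds $\Lambda$ with probability tending to zero. Letting $\eta\downarrow0$ slowly completes the proof. ∎

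### C.2 Wirtinger's inequality with approximate zeros

A general summary need not add bounded noise. The next lemma recovers the Dirichlet constant from near-orthogonality alone.

**Lemma 5.** *Let $\varphi\ge0$ be continuously differentiable on $[t_0,t_1]$, with $t_1-t_0>4$. For every integer $l\ge1$,*
$$\|\varphi\|_{L^2[t_0+2,\,t_1-2]}\le\frac{1+1/l}{\pi}\|\varphi'\|_{L^2[t_0,t_1]}+\Big((l+1)\int_{t_0}^{t_1-1}\varphi(t)\varphi(t+1)\,dt\Big)^{1/2}.$$

*Proof.* Call the last integral $\mathcal S$. By averaging over offsets, some grid of mesh $1/l$ has $\sum\varphi(t)\varphi(t+1)\le l\mathcal S$, where the sum runs over grid points in $[t_0,t_1-1]$. For each such $t$, mark whichever of $t$ and $t+1$ has the smaller value of $\varphi$. The sum of $\varphi^2$ over marked points is then at most $l\mathcal S$.

Any $l+1$ consecutive grid points in $[t_0,t_1]$ include a mark. Thus consecutive marks are at most $1+1/l$ apart, and the marks span $[t_0+2,t_1-2]$.

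Let $\Pi$ interpolate $\varphi$ linearly between marks. On each gap, $\varphi-\Pi$ vanishes at the endpoints and $\int(\varphi'-\Pi')^2\le\int\varphi'^2$. Wirtinger's inequality gives $\|\varphi-\Pi\|\le\pi^{-1}(1+1/l)\|\varphi'\|$ on the span of the marks. Convexity gives $\|\Pi\|^2\le(1+1/l)\,l\mathcal S$. The triangle inequality finishes the proof. ∎

### C.3 Necessity: proof of Theorem 3(a)

Passing to a subsequence, we may assume $b=O(K/\log K)$.

**Choosing an action.** Let $U^j=(\mathbf 1\{A_i=j\})_{i\le n}$ and $J_j=I(M;U^j\mid T,R)$ under $P_0$. We claim that
$$\sum_jJ_j\le(1+o(1))\,b\log2.\tag{8}$$
Given $T$, the actions at its zero entries are i.i.d. from a law $\boldsymbol\nu$ that gives each target action the same mass $\nu\le1/K$. For $v\in[0,1]$,
$$\mathrm{kl}(v\|\nu)\le d(v\|\nu)+\frac{(v-\nu)^2}{1-\nu},\qquad d(v\|\nu)\ge(v-\nu)^2\min\Big\{\frac1{2\sqrt\nu},\ \frac12\log\frac1\nu-1\Big\}.$$
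The second bound uses $d(v\|\nu)\ge(v-\nu)^2/(2\max\{v,\nu\})$ when $v\le\sqrt\nu$, and $d(v\|\nu)\ge v\{\log(v/\nu)-1\}$ otherwise. It follows that, uniformly over laws $\mathbf v$ on actions,
$$\sum_{j\le K}\mathrm{kl}(v_j\|\nu)\le(1+o(1))\,\mathrm{KL}(\mathbf v\|\boldsymbol\nu).$$
Apply this at each zero entry $i$ to the law of $A_i$ given $(A_{<i},M,T,R)$, and take expectations. By convexity, replacing $A_{<i}$ by $U^j_{<i}$ in the $j$th term can only decrease that term. Summing over $i$ gives $\sum_jJ_j\le(1+o(1))I(M;A\mid T,R)$, which proves (8).

At most $K/\log K$ indices have $P_0(\Psi=j)>(\log K)/K$. We can therefore fix $j$ with
$$P_0(\Psi=j)\le\frac{\log K}{K},\qquad J_j\le(1+o(1))\frac{b\log2}{K}.\tag{9}$$

**Bounding Fisher information.** For $x\in[u/2,g]$, let $Q_x$ be the law of $(M,T,R)$ when action $j$ has risk $x$ and the other targets have risk $g$. Take densities with respect to counting measure times the law of $R$. At each point, the density is a polynomial in $x$ that is either positive on $(0,1)$ or identically zero. We claim that the Fisher information satisfies, uniformly in $x$,
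$$\mathcal F(x)\le(2+o(1))\frac{\lambda J_j}{x}+o(\gamma^{-2}).\tag{10}$$

The score is the conditional expectation of $E_j/x-S_j/(1-x)$ given $(M,T,R)$. Put $v=\mathbb E[E_j\mid T]$ and $\zeta=\mathbb E[E_j\mid M,T,R]-v$. By orthogonality,
$$\mathcal F(x)=\mathcal F_T(x)+\mathbb E\zeta^2/x^2,$$
where $\mathcal F_T$ is the information in $T$ alone. Only two masses of $T_i$ depend on $x$, and $\mathbb P(T_i=0)\ge Kx/W$. By (7),
$$\mathcal F_T(x)\le\frac\lambda{1-x}+\frac\lambda{Kx}=o(\gamma^{-2}).$$

Let $\mathcal K$ be the relative entropy of the law of $U^j$ given $(M,T,R)$ with respect to its law given $T$. Lemma 3 gives $\mathbb E\mathcal K\le J_j$. Given $T$, the count $E_j$ is binomial with mean $v$. The Donsker–Varadhan inequality and (F1) therefore give $\mathcal K\ge d(v+\zeta\|v)$, and hence
$$\zeta^2\le2\mathcal K\,(v+|\zeta|/3).$$
By conditional Jensen, $\zeta$ and $v-\lambda x$ have fourth moments $O(\mathbb E(E_j-\lambda x)^4)=O((\lambda x)^2)$. For $\eta>0$, the event $\{v+|\zeta|/3>(1+\eta)\lambda x\}$ thus has probability $O(\eta^{-4}(\lambda x)^{-2})$. By Cauchy–Schwarz, it contributes $O(\eta^{-2})$ to $\mathbb E\zeta^2$. So
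$$\mathbb E\zeta^2\le2(1+\eta)\lambda xJ_j+O(\eta^{-2}).$$
Since $x^{-2}=o(\gamma^{-2})$, letting $\eta\downarrow0$ slowly proves (10).

**Translating one test along the path.** Now fix $\eta\in(0,1)$, and put
$$x_0=u-\gamma,\qquad x_1=g-\frac{2\gamma(1-\eta)}{\sqrt r}.$$
At risk $x_1$, the log-likelihood ratio of the full log to $P_0$ has mean $\lambda\,\mathrm{kl}(x_1\|g)\sim(1-\eta)^2\log K$ and variance $O(\log K)$. By (9) and (F2), $Q_{x_1}(\Psi=j)\to0$. The power assumption gives $Q_{x_0}(\Psi=j)\to1$. Hence the Hellinger affinity of $Q_{x_0}$ and $Q_{x_1}$ tends to zero.

Fix an integer $k\ge4$. For $t\in[-k,1]$ define $x(t)$ by
$$1-x(t)=(1-x_0)\Big(\frac{1-x_1}{1-x_0}\Big)^t .$$
Uniformly on this interval, $x(t)\sim u$ and $x'(t)\sim x_1-x_0$, and $x(t)\le g$.

For $t\le0$, keep each success of action $j$ in $T$ independently with probability $(1-x_0)/(1-x(t))$, and erase it otherwise. The message depends only on $(A,R)$. This single operation therefore maps $Q_{x(t)}$ to $Q_{x_0}$ and $Q_{x(t+1)}$ to $Q_{x_1}$. Processing cannot decrease affinity, so the affinity of $Q_{x(t)}$ and $Q_{x(t+1)}$ is $o(1)$ uniformly over $t\in[-k,0]$.

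**Conclusion.** For each value of $(M,T,R)$, apply Lemma 5 on $[-k,1]$ to the square root of the density of $Q_{x(t)}$. Take $L^2$ norms over these values and use Minkowski's inequality. The last term becomes the square root of a fixed multiple of the integrated affinity, so
$$\sqrt{k-3}\le\frac{1+1/l}{\pi}\Big(\frac14\int_{-k}^1x'(t)^2\mathcal F(x(t))\,dt\Big)^{1/2}+o(1).$$
By (7), (10) and $J_j=O(1/\log K)$, uniformly in $t$,
$$\tfrac14x'(t)^2\mathcal F(x(t))\le(\sqrt r-1+\eta)^2J_j\log K+o(1).$$
Let $K\to\infty$, then $k,l\to\infty$, then $\eta\downarrow0$. We obtain
$$\liminf_{K\to\infty}J_j\log K\ge\frac{\pi^2}{(\sqrt r-1)^2}.$$
Together with (9), this gives $b\ge(1-o(1))b_r$. ∎
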